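# A Short Convergence Proof for Extragradient Methods with Summable Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give one short, self-contained proof of weak convergence for both the extragradient and the subgradient extragradient methods in Hilbert space, with summable errors. The variational inequality is assumed to be solvable, the operator to be monotone on the feasible set $C$ and $L$-Lipschitz, and the step size to lie in $(0,L^{-1})$. The Lipschitz inequality is needed only between points of $C$ and points which are iterates or lie in $C$. An example shows that assuming it on $C$ alone is not enough. The proof consists of two applications of a symmetric inequality between two extragradient steps.

**Keywords:** Extragradient method; nonspreading mapping; summable errors; variational inequality; weak convergence

**Mathematics Subject Classification:** 47H05, 47J20, 65K15

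## 1. Introduction

The extragradient method is due to Korpelevich [6]. Censor, Gibali and Reich [2] studied it in Hilbert space, together with a variant whose second projection is onto a half-space. Reich and Zaslavski [10, Theorems 2.2 and 5.2] showed that both methods still converge weakly when summable errors are allowed. Their proof starts from the descent lemmas of [2], estimates the effect of the errors on each squared distance, sums these estimates, and identifies the cluster points by Minty's lemma. Earlier, Svaiter [11] had treated the classical method with summable errors by means of approximate resolvents and enlargements of maximal monotone operators. Dong, Gibali, Jiang and Tang [4] had treated both methods with errors inside the projections, also using maximal monotonicity.

In this paper we prove the two theorems of [10] at once. Their Lipschitz hypothesis has to be understood as it is used in the proofs there, that is, as applying to the iterates as well as to the feasible set. Without this, both statements are false (Section 5).

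Our only tool is an inequality between two arbitrary exact steps, in which the operator does not appear (Lemma 3.1). Comparing the $k$-th step with the step from a solution gives descent. Comparing it with the step from a weak cluster point shows that this point is a solution. Thus the separate argument for cluster points, by Minty's lemma or maximal monotonicity, disappears. We also need no error terms in squared inequalities and no summation of residuals.

The one-sided estimate (3.2) behind the lemma is well known; see Nemirovski [8] and, in the language of enlargements, Monteiro and Svaiter [7]. Its symmetrized form is modeled on the nonspreading mappings of Kohsaka and Takahashi [5]. We handle the errors by the usual quasi-Fejér argument (see [3] and [11, Theorem 3.1]), and the uniqueness of the cluster point goes back to Opial [9]. Our contribution is the use of the symmetrized inequality and the resulting simplification. All of these arguments are written out below.

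Throughout, $H$ is a real Hilbert space. We use only the following textbook facts [1]. Bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed. The nearest point projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and for $\xi\in H$ and $w\in K$,

$$w=P_K(\xi)\iff \langle \xi-w,\,v-w\rangle\le 0\ \text{ for all } v\in K. \tag{1.1}$$

## 2. The main result

Let $C\subset H$ be nonempty, closed and convex, and let $D$ be any set with $C\subset D\subset H$. Let $f:H\to H$ and $L>0$ satisfy

$$\langle f(x)-f(y),\,x-y\rangle\ge 0,\qquad x,y\in C, \tag{2.1}$$

$$\|f(x)-f(y)\|\le L\|x-y\|,\qquad x\in D,\ y\in C. \tag{2.2}$$

The set $D$ will contain the iterates. If $f$ is $L$-Lipschitz on $H$, we take $D=H$. If the iterates lie in $C$, we take $D=C$, and then (2.2) is Lipschitz continuity on $C$. Put

$$\mathrm{SOL}(C,f)=\{u\in C:\ \langle f(u),v-u\rangle\ge0\ \text{ for all } v\in C\}.$$

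Given $\tau\in(0,L^{-1})$ and $x\in H$, define

$$G(x)=P_C(x-\tau f(x)),\qquad T(x)=\{w\in H:\ \langle x-\tau f(x)-G(x),\,w-G(x)\rangle\le0\}.$$

By (1.1), $C\subset T(x)$, and $\mathrm{SOL}(C,f)$ is the fixed point set of $G$. We call a closed convex set $K$ *admissible for $x$* if $C\subset K\subset T(x)$. Both methods have the following form.

**Initialization.** Select $x_0\in H$.

**Iterative step.** Given $x_k$, take a set $K_k$ admissible for $x_k$ and compute

$$y_k=G(x_k),\qquad x_{k+1}=P_{K_k}(x_k-\tau f(y_k)).$$

The choice $K_k=C$ gives the extragradient method, and $K_k=T(x_k)$ gives the subgradient extragradient method. We allow errors in both computations.

**Theorem 2.1.** *Assume that (2.1) and (2.2) hold, $\mathrm{SOL}(C,f)\neq\emptyset$ and $\tau\in(0,L^{-1})$. Let $\{\Delta_k\}_{k=0}^\infty\subset[0,\infty)$ be summable and let $\{x_k\}_{k=0}^\infty,\{y_k\}_{k=0}^\infty\subset D$. Suppose that for every $k\ge0$, the set $K_k$ is admissible for $x_k$ and*

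$$\|y_k-G(x_k)\|\le\Delta_k,\qquad \|x_{k+1}-P_{K_k}(x_k-\tau f(y_k))\|\le\Delta_k. \tag{2.3}$$

*Then $\{x_k\}_{k=0}^\infty$ and $\{y_k\}_{k=0}^\infty$ converge weakly to one and the same point of $\mathrm{SOL}(C,f)$.*

With the Lipschitz hypothesis in the form (2.2), Theorem 2.2 of [10] is the case $K_k=C$, and Theorem 5.2 of [10] is the case $K_k=T(x_k)$, $y_k=G(x_k)$.

## 3. An auxiliary result

An *exact step* is a triple $(x,p,z)$ such that $x\in D$, $p=G(x)$ and $z=P_K(x-\tau f(p))$ for some set $K$ admissible for $x$.

**Lemma 3.1.** *Assume (2.1) and (2.2), and let $\tau\in(0,L^{-1})$. Any two exact steps $(x,p,z)$ and $(x',p',z')$ satisfy*

$$(1-\tau L)\big(\|x-p\|^2+\|p-z\|^2\big)\le\big(\|x-p'\|^2-\|z-p'\|^2\big)+\big(\|x'-p\|^2-\|z'-p\|^2\big). \tag{3.1}$$

*Proof.* Since $p'\in C\subset K$, (1.1) gives the first of the following inequalities. The second says that $z\in T(x)$.

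$$\langle x-\tau f(p)-z,\,p'-z\rangle\le0,\qquad \langle x-\tau f(x)-p,\,z-p\rangle\le0.$$

Their sum can be written as

$$\tau\langle f(p),p-p'\rangle+\langle x-z,p'-z\rangle+\langle x-p,z-p\rangle\le\tau\langle f(x)-f(p),z-p\rangle.$$

By (2.2), twice the right-hand side is at most $\tau L(\|x-p\|^2+\|p-z\|^2)$. On the left-hand side,

$$2\langle x-z,p'-z\rangle+2\langle x-p,z-p\rangle=\|x-p\|^2+\|p-z\|^2+\|z-p'\|^2-\|x-p'\|^2.$$

Hence

$$2\tau\langle f(p),p-p'\rangle+(1-\tau L)\big(\|x-p\|^2+\|p-z\|^2\big)\le\|x-p'\|^2-\|z-p'\|^2. \tag{3.2}$$

Interchanging the two steps and dropping a nonnegative term, we also get

$$2\tau\langle f(p'),p'-p\rangle\le\|x'-p\|^2-\|z'-p\|^2.$$

Adding this to (3.2) and using (2.1), we obtain (3.1). □

## 4. Proof of Theorem 2.1

Put $p_k=G(x_k)$ and $z_k=P_{K_k}(x_k-\tau f(p_k))$, so that $(x_k,p_k,z_k)$ is an exact step. Since $P_{K_k}$ is nonexpansive, (2.2) and (2.3) give

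$$\|x_{k+1}-z_k\|\le\Delta_k+\tau L\|y_k-p_k\|\le2\Delta_k. \tag{4.1}$$

Let $u\in\mathrm{SOL}(C,f)$. Then $(u,u,u)$ is an exact step with $K=C$, and Lemma 3.1 yields

$$(1-\tau L)\big(\|x_k-p_k\|^2+\|p_k-z_k\|^2\big)\le\|x_k-u\|^2-\|z_k-u\|^2. \tag{4.2}$$

In particular, $\|z_k-u\|\le\|x_k-u\|$. By (4.1), the nonnegative sequence $\|x_k-u\|+2\sum_{i\ge k}\Delta_i$ is therefore nonincreasing. So $\|x_k-u\|$ converges, and by (4.1) again, $\|z_k-u\|$ has the same limit. Thus $\{x_k\}$ is bounded, and (4.2) shows that

$$\|x_k-p_k\|\to0,\qquad\|x_k-z_k\|\to0. \tag{4.3}$$

Now let $a$ be the weak limit of a subsequence of $\{x_k\}$. By (4.3), $p_k$ tends weakly to $a$ along this subsequence, so $a\in C$. Let $(a,q,w)$ be the exact step from $a$ with $K=C$. Lemma 3.1, applied to this step and $(x_k,p_k,z_k)$, yields

$$\begin{aligned}(1-\tau L)\|a-q\|^2&\le\big(\|a-p_k\|^2-\|w-p_k\|^2\big)+\big(\|x_k-q\|^2-\|z_k-q\|^2\big)\\ &=-\|w-a\|^2+2\langle w-a,\,p_k-a\rangle+\langle x_k-z_k,\,x_k+z_k-2q\rangle .\end{aligned}$$

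Both inner products tend to zero along the subsequence. Hence $a=q=G(a)$, that is, $a\in\mathrm{SOL}(C,f)$.

If $b$ is also the weak limit of a subsequence of $\{x_k\}$, then $a$ and $b$ are both solutions, and so

$$2\langle x_k,a-b\rangle=\|x_k-b\|^2-\|x_k-a\|^2+\|a\|^2-\|b\|^2$$

converges. Computing its limit along the two subsequences gives $\langle a,a-b\rangle=\langle b,a-b\rangle$, so $a=b$. Therefore the bounded sequence $\{x_k\}$ converges weakly to $a$. So does $\{y_k\}$, because $\|y_k-x_k\|\le\Delta_k+\|p_k-x_k\|\to0$. Theorem 2.1 is proved. □

## 5. The Lipschitz assumption

In [10] the Lipschitz inequality is stated for pairs of points of $C$, whereas the iterates may lie outside $C$. The proofs there apply it to pairs consisting of an iterate and a point of $C$; see [10, (3.6) and (7.7)]. Condition (2.2) provides exactly these pairs. The following example shows that some assumption outside $C$ is unavoidable.

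**Example 5.1.** Let $H=\mathbb R$, $C=[0,1]$, $\tau=1$ and $L=1/2$. Put $f(t)=-2$ for $t<0$ and $f(t)=0$ for $t\ge0$. Then $f$ is monotone on $\mathbb R$ and $L$-Lipschitz on $C$, and $\mathrm{SOL}(C,f)=C$. Take

$$x_k=-2^{-k-1},\qquad y_k=1,\qquad\Delta_k=2^{-k}.$$

We have $G(x_k)=P_C(x_k+2)=y_k$, $T(x_k)=(-\infty,1]$ and $f(y_k)=0$. The point $P_{K_k}(x_k-\tau f(y_k))$ equals $0$ if $K_k=C$ and equals $x_k$ if $K_k=T(x_k)$. In both cases its distance from $x_{k+1}$ is $2^{-k-2}$, so (2.3) holds. Nevertheless, $x_k\to0$ and $y_k\to1$. Thus Theorems 2.2 and 5.2 of [10] both fail if $f$ is only required to be Lipschitz on $C$.

**Remark 5.2.** For the classical method ($K_k=C$), the step size need only be adapted to the Lipschitz constant on $C$. Suppose that (2.2) is replaced by the assumption that $f$ is $L$-Lipschitz on $C$ and $L'$-Lipschitz on $H$, where $L'$ is arbitrary. For $k\ge1$, (2.3) gives

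$$\|x_k-P_C(x_k)\|\le\Delta_{k-1},\qquad\|y_k-P_C(y_k)\|\le\Delta_k.$$

Hence the sequences $\{P_C(x_k)\}_{k=1}^\infty$ and $\{P_C(y_k)\}_{k=1}^\infty$ satisfy (2.3) with the summable errors $(1+\tau L')(\Delta_{k-1}+\Delta_k)$. Theorem 2.1 with $D=C$ applies to them, and its conclusion passes to $\{x_k\}$ and $\{y_k\}$.

## References

1. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd edition, Springer, Cham, 2017.
2. Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.*, **148** (2011), 318–335.
3. P. L. Combettes, Quasi-Fejérian analysis of some optimization algorithms, in *Inherently parallel algorithms in feasibility and optimization and their applications*, Elsevier, Amsterdam, 2001, 115–152.
4. Q.-L. Dong, A. Gibali, D. Jiang, Y. Tang, Bounded perturbation resilience of extragradient-type methods and their applications, *J. Inequal. Appl.* (2017). arXiv:1711.01937.
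5. F. Kohsaka, W. Takahashi, Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces, *Arch. Math.*, **91** (2008), 166–177.
6. G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekonomika i Matematicheskie Metody*, **12** (1976), 747–756.
7. R. D. C. Monteiro, B. F. Svaiter, On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean, *SIAM J. Optim.*, **20** (2010), 2755–2787.
8. A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.*, **15** (2004), 229–251.
9. Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, **73** (1967), 591–597.
10. S. Reich, A. J. Zaslavski, Extragradient methods for solving variational inequalities with summable errors, *J. Ind. Manag. Optim.*, **22** (2026), 911–922.
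11. B. F. Svaiter, A class of Fejér convergent algorithms, approximate resolvents and the hybrid proximal-extragradient method, *J. Optim. Theory Appl.*, **162** (2014), 133–153. arXiv:1204.1353.
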